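# Strict Complementarity Is Not a Technicality: Unconditional Lower Bounds for Passing from Open-Loop to Local Feedback Nash Equilibria in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-agent zero-sum dynamic games with control bounds, the first-order conditions for local open-loop Nash equilibria (OLNE) and local feedback Nash equilibria (FBNE) agree under strict complementarity. It is natural to look for a test that tells, without this assumption, whether a given OLNE is also a local FBNE. We show that no efficient test exists, even for linear-quadratic games and even when the OLNE is strict and global. For linear-quadratic zero-sum games with control bounds and pure strategies, we establish that: (i) under strict complementarity, every strict local OLNE is the trajectory of a local FBNE; (ii) without it, and with feedback optimality required on control neighborhoods that do not depend on the state, the question is polynomial-time equivalent to deciding the full first-order theory of the reals, and so lies unconditionally outside NP and coNP; and (iii) when the neighborhoods may depend on the state, as in the usual definition, the question is undecidable for three stages and five state variables. In (ii), the horizon and dimensions are part of the input. In (ii) and (iii), policies may be discontinuous away from the trajectory.

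## I. Introduction

An open-loop equilibrium of a dynamic game concerns a single trajectory and the unilateral deviations from it. A feedback equilibrium must also prescribe equilibrium play at states that this trajectory never visits. Open-loop equilibria are accordingly much simpler to certify. *It is therefore useful to know when an open-loop solution can be accepted as a feedback solution.*

Gupta, Allen, Fridovich-Keil and Topcu [1] compare the two concepts locally in zero-sum games. Their Theorem 2 allows bounds on the controls. It shows that the two sets of first-order conditions agree under strict complementarity, that is, when every active bound has a nonzero multiplier.

Two improvements suggest themselves. The first is to conclude that an OLNE actually is a local FBNE: the feedback first-order conditions refer to policies, but do not establish that equilibrium policies exist. The second is to replace strict complementarity by an exact criterion. Single-agent quadratic programming has such a criterion for local optimality, namely the first-order conditions together with copositivity on the critical cone.

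**Contributions.** We ask: *how hard is it to tell whether a strict OLNE is the trajectory of a local FBNE?* For linear-quadratic (LQ) zero-sum games with control bounds, we prove the following.

1. Under strict complementarity it always is one (Theorem 1). This extends a classical fact and serves as our baseline.
2. For *uniform* local FBNE, which are ordinary FBNE of the game restricted to a tube around the trajectory, the question is complete for the first-order theory of the reals (Theorem 2). Thus no necessary and sufficient condition has polynomial-size, efficiently checkable certificates. This conclusion uses no complexity conjecture.
3. For local FBNE with state-dependent neighborhoods, as in [1], [2], the question is undecidable with three stages and five state variables (Theorem 3). It remains undecidable if only strict, piecewise linear equilibria are sought.

Both lower bounds hold when the given OLNE is strict and global. As in the definition of [2], we do not require policies to be continuous.

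## II. Related Prior Results

In unconstrained zero-sum LQ games, a unique OLNE guarantees a unique FBNE [3, Proposition 6.2]. In general zero-sum games, a strongly unique OLNE has the same trajectory as an FBNE, provided that an FBNE exists [3, Theorem 6.9]. All of our hard instances have a strongly unique OLNE, so their difficulty lies entirely in that proviso.

Checking local optimality in quadratic programming is NP-hard [4], [5]. However, a failure of local optimality has a short certificate [6], so verifying a local OLNE of an LQ game is in coNP. Hardness is also known for approximate stationary points of quadratic min-max problems [7], for multilevel linear programs [8], [9], and for polynomial bilevel programs [10]. These hardness results concern classes within PSPACE, and exclude efficient algorithms only under complexity conjectures. Undecidability results for piecewise affine systems, such as [11], concern unbounded time. Our undecidable games end after three stages.

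The first-order theory of the reals provably requires exponential time [12]. Restricting its quantifiers to compact sets preserves its complexity. Schaefer and Štefankovič [13] proved this for a fixed number of alternations. Meijer, de Mesmay, Miltzow, Schaefer and Stade [14] proved it for unbounded alternation, and derived completeness results for geometric games. Steps 1–3 of Lemma 1 give a self-contained proof of the version we need, and we claim no novelty for that normal form. The bisection used there is the device of [12], [15], and the use of well-separated tolerances is in the spirit of [16]. Our contribution consists of the reductions to LQ games with a strict OLNE.

## III. Preliminaries

An LQ game has $K$ stages, a given initial state $x_1\in\mathbb R^n$, affine dynamics $x_{t+1}=f_t(x_t,u_t^1,u_t^2)$, quadratic stage costs $\ell_t$, and a quadratic terminal cost $\ell_{K+1}$. Each control coordinate lies in a compact interval of positive length. All data are rational, and no convexity is assumed.

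Agent 1 minimizes the total cost $J(u^1,u^2)$ and agent 2 maximizes it. We write $u_t=(u_t^1,u_t^2)$, and $J_t(x;u^1,u^2)$ for the cost incurred from state $x$ at stage $t$. The Euclidean norm is $|\cdot|$, a *cube* is a sup-norm ball, and $s_+=\max(s,0)$.

A game is *homogeneous* if $x_1=0$, the dynamics are linear, the costs are quadratic forms, and all intervals are $[0,1]$. Our constructions list only the controls that matter. The control vectors are padded to a common dimension with coordinates that affect nothing else and cost $+u^2$ for agent 1 or $-u^2$ for agent 2.

### A. Open-Loop Equilibria

A pair $(\bar u^1,\bar u^2)\in U^1\times U^2$ is a *saddle point* of $F$ on $U^1\times U^2$ if
$$F(\bar u^1,u^2)\le F(\bar u^1,\bar u^2)\le F(u^1,\bar u^2)\qquad\forall\,u^1\in U^1,\ u^2\in U^2 .$$
It is a *local* saddle point if this holds on some feasible neighborhood. It is *strict* if equality requires $u^i=\bar u^i$.

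A (local) OLNE is a (local) saddle point of $J$. *Strict complementarity* holds there if $J$ has a nonzero partial derivative in each control coordinate that is at a bound.

### B. Feedback Equilibria

Fix a feasible trajectory $(x^*,u^*)$. Consider open sets $X_t\ni x_t^*$, with $X_{K+1}=\mathbb R^n$, and feasible policies $\pi_t$ on $X_t$ such that $\pi_t(x_t^*)=u_t^*$ and $f_t(x,\pi_t(x))\in X_{t+1}$. Put
$$V_{K+1}=\ell_{K+1},\qquad Z_t=\ell_t+V_{t+1}\circ f_t,\qquad V_t(x)=Z_t(x,\pi_t(x)).$$

The policies form a *local FBNE along the trajectory* if $\pi_t(x)$ is a local saddle point of $Z_t(x,\cdot,\cdot)$ for all $t\le K$ and $x\in X_t$. The FBNE is *strict* if all these saddle points are strict. This is the definition in [1], [2], except that we need the policies only near the trajectory.

A local FBNE is *uniform* if, for $t\le K$, the set $X_t$ is an open cube centered at $x_t^*$ and there is $\rho_t>0$ such that
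$$U_t=\{u\text{ feasible}:\|u-u_t^*\|_\infty\le\rho_t\}$$
has two properties:

- $f_t(X_t\times U_t)\subset X_{t+1}$;
- $\pi_t(x)$ is a saddle point of $Z_t(x,\cdot,\cdot)$ on $U_t$ for every $x\in X_t$.

**Remark 1.** We study the passage from OLNE to FBNE because the opposite implication fails even without bounds. Take $K=2$, scalar controls, $x_2=u_1^1$, and
$$J=-(u_1^1)^2-(u_1^2)^2+(u_2^1)^2-(u_2^2)^2+4x_2u_2^2 .$$
Then $V_2(x)=4x^2$ and $Z_1=3(u_1^1)^2-(u_1^2)^2$. The zero trajectory belongs to a strict FBNE that meets the feedback sufficiency conditions of [1], yet $J$ is strictly concave in $u_1^1$. The second-order assertions of [1, Theorem 1] therefore need further hypotheses. We do not use them.

### C. The Theory of the Reals

Let $\mathrm{Th}(\mathbb R)$ be the set of true first-order sentences over $(\mathbb R,0,1,+,\times,<)$. We use two published facts.

**(F1)** There is $c>0$ such that $\mathrm{Th}(\mathbb R)$ is not accepted in nondeterministic time $2^{cN}$ on inputs of length $N$ [12].

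**(F2)** Suppose a prenex formula has $k$ variables and involves $s$ integer polynomials of degree at most $d$ and coefficient length at most $b$. Then it has a quantifier-free equivalent in which the number, degrees and coefficient lengths of the polynomials are at most $(2sdb)^{2^{O(k)}}$. The same bound holds for quantifier-free descriptions of the cells of a cylindrical algebraic decomposition adapted to the polynomials [17, Chapters 11 and 14].

## IV. Main Results

We begin with the setting of [1, Theorem 2].

**Theorem 1.** *In an LQ game with control bounds, every strict local OLNE that satisfies strict complementarity is the trajectory of a uniform local FBNE with affine policies.*

*Proof.* Freeze the control coordinates that are at a bound, and call the others free. Since $J$ is quadratic and the OLNE is strict, $J$ is strongly convex in the free coordinates of agent 1 and strongly concave in those of agent 2.

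Let $V_t(x)$ be the saddle value of $J_t(x;\cdot,\cdot)$ over unconstrained free coordinates. It is quadratic in $x$. Put $Z_t=\ell_t+V_{t+1}\circ f_t$. Writing $V_{t+1}$ as a sup-inf shows that $Z_t$ is strongly convex in the free part of $u_t^1$. Writing it as an inf-sup shows strong concavity in the free part of $u_t^2$. Hence $Z_t$ has a unique stationary point $\pi_t(x)$ in the free coordinates. This point is affine in $x$ and has value $V_t(x)$.

The envelope theorem gives $\nabla_{u_t}Z_t(x_t^*,u_t^*)=\nabla_{u_t}J(u^*)$. Thus $\pi_t(x_t^*)=u_t^*$. By strict complementarity, moving a frozen coordinate off its bound hurts its owner throughout a neighborhood of $(x_t^*,u_t^*)$. Going backward in $t$, choose a small $U_t$ and then a smaller $X_t$. This gives a uniform local FBNE. ∎

Without strict complementarity, the same question is as hard as any first-order question about the real numbers.

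**Theorem 2.** *Consider the problem of deciding, for an LQ game with control bounds and a rational trajectory, whether a uniform local FBNE exists along the trajectory. Then:*

1. *The problem reduces to $\mathrm{Th}(\mathbb R)$ in polynomial time.*
2. *Every sentence can be converted in polynomial time into a homogeneous game in which zero is a strict global OLNE, and in which a uniform local FBNE exists along the zero trajectory if and only if the sentence is true.*

The proof uses three lemmas. The first encodes a sentence in the value of a quadratic game.

**Lemma 1.** *From a sentence one can compute in polynomial time a quadratic polynomial $g$ and operations $\mathrm{opt}_i\in\{\min,\max\}$ such that*
$$W=\mathop{\mathrm{opt}_1}_{y_1\in[0,1]}\cdots\mathop{\mathrm{opt}_N}_{y_N\in[0,1]}g(y)$$
*is zero if the sentence is true and negative otherwise. Moreover, $g(0)=0$, exactly half of the operations are minima, and the absolute values of the coefficients of $g$ sum to at most $1/8$.*

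*Proof.* Put the sentence in prenex form and name its subterms by new variables. Substitute $(2y-1)/(y(1-y))$, with $0<y<1$, for each variable. Clear denominators and move the conditions $0<y<1$ into the quantifier-free part.

We obtain a sentence with $k$ quantifiers over $[0,1]$, whose quantifier-free part $F$ is an and/or combination of atoms $P\ge0$ and $P>0$ of bounded degree. Scale each $P$ to be 1-Lipschitz on $[0,1]^k$ in the sup norm. We view the sentence as a game in which Verifier chooses the existential variables and Falsifier chooses the universal ones. Below, "poly" denotes a fixed polynomial in the input length.

*Step 1: a separation bound.* Take a cylindrical algebraic decomposition of $[0,1]^k$ adapted to the atoms. It is used only in the analysis. Over each cell of $[0,1]^i$, $i<k$, there are continuous *sections* $0=\phi_0<\dots<\phi_m=1$. The cells of the next level are their graphs and the open bands between them. All cells are locally closed, and the winner from a position depends only on its cell.

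For $y$ in a cell $C$, let
$$\omega(y)=\min\{1,\operatorname{dist}(y,\overline C\setminus C)\}.$$
At level $k$, include the nonzero values $|P(y)|$ in this minimum. Then $\omega$ is positive and continuous on $C$, and $\{y\in C:\omega(y)\ge a\}$ is compact for every $a>0$.

We claim that $D=2^d$, for a suitable $d=2^{\mathrm{poly}}$, has the following properties. Whenever $0<a\le2^{-D}$, $i<k$, $y\in[0,1]^i$ and $\omega(y)\ge a$:

- **(a)** each cell directly above the cell of $y$ contains a point $(y,\eta)$ with $\omega(y,\eta)\ge a^D$;
- **(b)** if $\eta\in[0,1]$ is at distance at least $a$ from every $\phi_j(y)$, then $\omega(y,\eta)\ge a^D$.

For $a\in(0,1]$, let $\psi(a)$ be the supremum of the numbers in $[0,1]$ that can replace $a^D$ in (a) and (b). Over $\{y\in C:\omega(y)\ge a\}$, each of the following is a compact subset of a single cell: the graph of a section, the set of midpoints of a band, and the part of a band at vertical distance at least $a$ from its two sections. Hence $\psi(a)>0$.

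The graph of $\psi$ is defined by a formula with polynomially many variables, built from the cell descriptions. By (F2), it has a quantifier-free description whose polynomials have number, degrees and coefficient lengths at most $2^{2^{\mathrm{poly}}}$. The graph has empty interior, so it lies in the zero set of the product of the nonzero polynomials in this description.

Divide this product by the largest possible power of its second variable. We obtain an integer polynomial $R$ with $R(a,\psi(a))=0$ and $R(\cdot,0)\not\equiv0$. Its degree and coefficient lengths are at most $E=2^{2^{\mathrm{poly}}}$. For $a\le2^{-E-2}$, the lowest-order term of $R(a,0)$ dominates, so
$$\tfrac12a^E\le|R(a,0)|=|R(a,0)-R(a,\psi(a))|\le(E+1)^22^E\psi(a).$$
Thus $\psi(a)>a^{E+3}$, and the claim holds once $D\ge E+3$.

*Step 2: a closed winning condition.* Put $\varepsilon_l=2^{-D^{l+1}}$, so that $\varepsilon_{l+1}=\varepsilon_l^D$, and put $w_i=3^{k-i+1}$. Modify the game as follows. After $y_i$ is chosen, the other player chooses a bit $\beta_i$. Set
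$$l_0=0,\qquad l_i=l_{i-1}+1+\beta_iw_i,\qquad\varepsilon=\varepsilon_{l_k+1}.$$
In $F$, replace $P\ge0$ by $P\ge-\varepsilon$, and replace $P>0$ by $P\ge\varepsilon$.

We show that the winner of the original game also wins the modified game. She maintains a virtual position $y'_{1:i}$ that is winning for her in the original game and satisfies $\omega(y'_{1:i})\ge\varepsilon_{l_i}$.

- At her own move, she uses (a) to choose $y_i=y_i'$ in a winning cell.
- Suppose her opponent's move $y_i$ is at distance at least $\varepsilon_{l_{i-1}+w_i}$ from all sections over $y'_{1:i-1}$. She sets $y_i'=y_i$ and $\beta_i=1$. The invariant follows from (b).
- Otherwise she rounds $y_i$ to the nearest section value $y_i'$ and sets $\beta_i=0$. The invariant follows from (a).

In the last case the rounding error is less than $\varepsilon$, because
$$l_k+1-l_{i-1}\le2+\sum_{j>i}(1+w_j)\le w_i .$$
At the end, $\|y-y'\|_\infty<\varepsilon$, and each $|P(y')|$ is either zero or at least $\varepsilon_{l_k}\ge2\varepsilon$. Every modified atom therefore has the same truth value at $y$ as the original atom has at $y'$. So she wins.

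*Step 3: generating the tolerance.* We have $\varepsilon=2^{-2^e}$, where $e=d(l_k+2)$ is affine in the bits, with coefficients of polynomial length. Choose $h=\mathrm{poly}$ such that $e\le2^h$ for all values of the bits.

A *step* in $[0,1]^2$ either stays in place or goes from $(a,c)$ to $(a^2,c-2^{-h})$. A path of $2^h$ steps from $(1/2,\,e2^{-h})$ to $(\varepsilon',0)$ exists if and only if $\varepsilon'=\varepsilon$.

Let Verifier announce $\varepsilon'$, to be used in $F$, and defend it in $h$ further rounds. In each round she names the midpoint of the current path, Falsifier selects one half by a bit, and Verifier copies the endpoints of that half into fresh variables. The final endpoints must form a step. By induction on $h$, she can meet these requirements exactly when the path exists.

Bits can be replaced by interval moves. A bit of Verifier is a variable required to equal 0 or 1. For a bit of Falsifier, he chooses $s\in[0,1]$, and Verifier then chooses $\beta$ subject to
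$$(\beta=0\wedge s\le\tfrac12)\ \vee\ (\beta=1\wedge s\ge\tfrac12).$$

Verifier's winning condition, including all these requirements, is now an and/or combination of weak polynomial inequalities of bounded degree. Give her a final variable $s\in[0,1]$ for each subformula, and impose:

- $s=1$ at the root;
- $s',s''\ge s$ at a conjunction whose children have variables $s',s''$;
- $(1-s')(1-s'')\le1-s$ at a disjunction;
- $sP\ge0$ at an atom $P\ge0$.

These constraints are satisfiable exactly when the winning condition holds. Name monomials by further variables of Verifier. We arrive at a game of polynomial size in which Verifier must satisfy a list of quadratic inequalities $Q\ge0$.

Let her maximize the continuous payoff $\sum_Q\min\{0,Q(y)\}$. All optima are attained. The value is therefore zero if the sentence is true and negative otherwise.

*Step 4: a quadratic payoff.* Let $\tilde Q(v,\lambda)$ be the quadratic form with $\tilde Q(v,1)=Q(v)$, and let $C$ bound its partial derivatives on the unit cube. With all variables in $[0,1]$,
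$$\min\{0,Q(y)\}=\min_{\lambda,v}\max_\mu\Big[\tilde Q(v,\lambda)+C\sum_j\big(\lambda(y_j-v_j)+(1-\lambda)v_j+2\mu_j(v_j-y_j)\big)\Big].$$
Indeed, after maximization the $j$th summand is at least
$$\lambda|v_j-y_j|+(1-\lambda)v_j\ge|v_j-\lambda y_j|.$$
The bracket is then at least $\tilde Q(\lambda y,\lambda)=\lambda^2Q(y)\ge\min\{0,Q(y)\}$. Conversely, $(\lambda,v)=(0,0)$ gives $0$, and $(\lambda,v)=(1,y)$ gives $Q(y)$.

Using separate variables for each $Q$ yields a quadratic payoff $g$. To obtain $g(0)=0$, add the term $-g(0)(1-y_0)$ with a new variable $y_0$. Give $y_0$ to the minimizer if $g(0)\le0$ and to the maximizer otherwise. This does not change the value. Finally, add unused variables to balance the two operations, and rescale $g$. ∎

The second lemma lets a simultaneous move detect an arbitrarily small negative number. For $p,q\in[0,1]^2$, controlled by agents 1 and 2 respectively, put
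$$\Gamma(p,q)=(p_1-p_2)(q_1-q_2)-(q_1+q_2)^2 .$$

**Lemma 2.** *Let $-1/8\le W<0$, and let $\varphi(\delta)$ be either $W\delta^2$ or $W\delta_+^2$. Let $a$ be a quadratic polynomial with $a'(2)>0$. If $(p,q)$ is a local saddle point of*
$$a(p_1+p_2)+\varphi(p_1-p_2)+\Gamma(p,q),$$
*then $p=q=0$ and $a'(0)\ge0$.*

*Proof.* Put $\delta=p_1-p_2$. The function is concave in $q$, so $q$ is its maximizer $\tfrac12(\delta_+,(-\delta)_+)$.

If $\delta\ne0$, agent 1 can replace $\delta$ by $(1-h)\delta$ while preserving $p_1+p_2$. The derivative at $h=0$ is $-\delta^2/2-\delta\varphi'(\delta)\le-\delta^2/4<0$, a contradiction. Thus $\delta=0$ and $q=0$.

The point $p=(1,1)$ is excluded by $a'(2)>0$. If $0<p_1=p_2<1$, agent 1 gains by making $\delta$ slightly positive while preserving $p_1+p_2$. Hence $p=0$, and optimality there requires $a'(0)\ge0$. ∎

The third lemma shows that the size of the tube does not matter. The *conic version* of a homogeneous game is obtained by deleting the upper bounds.

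**Lemma 3.** *Suppose zero is a strict OLNE of a homogeneous game. Then there are $c,C>0$ such that, for all $t$, all $x$ and all nonnegative controls,*
$$J_t(x;u^1,0)\ge c|u^1|^2-C|x|^2,\qquad J_t(x;0,u^2)\le-c|u^2|^2+C|x|^2. \tag{1}$$
*Suppose also that $\pi_t,\dots,\pi_K$ select saddle points, either globally in the conic version or in a uniform local FBNE along zero. Then $|\pi_t(x)|^2\le(2C/c)|x|^2$.*

*Proof.* The form $J_t(0;u^1,0)$ equals $J$ with all other controls set to zero. It is therefore positive for nonzero $u^1\ge0$. Compactness of the unit sphere and Young's inequality give the first bound in (1). The second is symmetric.

Let $u^1$ be the sequence produced by agent 1's policies against zero controls, and define $u^2$ in the same way for agent 2. Chaining the saddle inequalities gives
$$J_t(x;u^1,0)\le V_t(x)\le J_t(x;0,u^2). \tag{2}$$
By (1), $c(|u^1|^2+|u^2|^2)\le2C|x|^2$. The first entries of the two sequences form $\pi_t(x)$. ∎

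*Proof of Theorem 2.* For the first part, fix the radii of the sets $X_t$ and $U_t$. Let $\bar V_t$ be the value obtained by taking a minimum over $u_s^1$ and then a maximum over $u_s^2$, within $U_s$, at each stage $s\ge t$. The relation $\bar V_t(x)\le\gamma$ has the polynomial-size definition
$$\exists u_t^1\,\forall u_t^2\cdots\exists u_K^1\,\forall u_K^2:\quad J_t(x;u^1,u^2)\le\gamma ,$$
with quantifiers restricted to the sets $U_s$.

By backward induction, a uniform local FBNE with these radii exists exactly when three conditions hold for every $t$:

- $f_t(X_t\times U_t)\subset X_{t+1}$;
- $\ell_t+\bar V_{t+1}\circ f_t$ has a saddle point on $U_t$ for each $x\in X_t$;
- $u_t^*$ is such a saddle point at $x_t^*$.

Each condition uses the displayed formula a bounded number of times. Quantifying existentially over the radii gives the required sentence.

For the second part, take $g$ and $W\in[-1/8,0]$ from Lemma 1. Let $\tilde g(y,\tau)$ be the quadratic form with $\tilde g(y,1)=g(y)$. If $\mathrm{opt}_i=\min$, agent 1 *owns* index $i$ and $\sigma_i=1$. Otherwise agent 2 owns it and $\sigma_i=-1$.

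*The game.* There are $K=N+3$ stages, and the state records all earlier moves.

- At stage 1, agent 1 chooses $\xi$.
- At stage 2, agent 1 chooses $(p_1,p_2)$ and agent 2 chooses $(q_1,q_2)$. Put $\tau=p_1-p_2$.
- At stage $i+2$, for $1\le i\le N$, the owner of $i$ chooses $(y_i,\bar y_i)$. Put $s_i=y_i+\bar y_i$.
- At stage $K$, for each $i$, the opponent of the owner of $i$ chooses $(r_i,\bar r_i)$.

The cost, charged at the end, is
$$J=20N\big[\xi^2+(p_1+p_2-\xi)^2\big]+\Gamma(p,q)+\tilde g(y,\tau)+\sum_i\sigma_i(s_i^2+\Pi_i),$$
where
$$\Pi_i=2r_i(2s_i-\tau)+2\bar r_i(3\tau-2s_i)-(r_i+\bar r_i)^2 .$$

*Zero is a strict global OLNE.* We have $|\tilde g|\le(\tau^2+\sum_is_i^2)/8$. The bracket $B=\xi^2+(p_1+p_2-\xi)^2$ is at least $\tau^2/2$.

Suppose agent 2 plays zero. Each of its $N/2$ indices has $s_i=0$, so $-\Pi_i\ge\frac12(r_i+\bar r_i)^2-18\tau^2$. Hence
$$J\ge\big(2N-\tfrac14\big)B+\tfrac78\sum_{\sigma_i=1}s_i^2+\tfrac12\sum_{\sigma_i=-1}(r_i+\bar r_i)^2 .$$
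If instead agent 1 plays zero, then $\tau=0$ and
$$J\le-(q_1+q_2)^2-\tfrac78\sum_{\sigma_i=-1}s_i^2-\sum_{\sigma_i=1}(r_i+\bar r_i)^2 .$$
Controls are nonnegative, so every unilateral deviation is strictly harmful.

*Stages $3,\dots,K$ of the conic version.* At stage $K$ the problem separates over the pairs $(r_i,\bar r_i)$, and
$$\max_{r_i,\bar r_i\ge0}\Pi_i=(\tau+2|s_i-\tau|)_+^2 .$$
So a saddle point exists at every state, and $V_K$ is continuous.

At each of the stages $K-1,\dots,3$, only one agent moves. Apply (2) at the following stage, and then (1). This shows that the mover's objective is coercive, locally uniformly in the state. By backward induction, the optimum is attained and the value function is continuous.

To compute $V_3$, eliminate stage $K$. The part of the cost not yet fixed at stage 3 becomes
$$\tilde g(y,\tau)+\sum_i\sigma_iH(s_i),\qquad H(s)=s^2+(\tau+2|s-\tau|)_+^2 . \tag{3}$$
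For $s\ge0$ and $\Delta=|s-\tau_+|$, expanding separately for $\tau\ge0$ and $\tau<0$ gives
$$H(s)-H(\tau_+)\ge2|\tau|\Delta+\Delta^2. \tag{4}$$

The sequential game with payoff $\tilde g(\cdot,\tau)$ on $[0,\tau_+]^N$ has value $W\tau_+^2$. For $\tau\le0$ this uses $g(0)=0$. Either agent can follow an optimal strategy of that game, always taking $s_i=\tau_+$ and reading each opposing move $y_i$ as $\min(y_i,\tau_+)$.

Let $\Delta$ be the largest value of $|s_i-\tau_+|$ among the opponent's moves. The truncation changes $\tilde g$ by at most $(2|\tau|\Delta+\Delta^2)/8$. By (4), the opponent loses at least this much through $H$. Since $\sum_i\sigma_iH(\tau_+)=0$, each agent secures $W\tau_+^2$ in (3). Consequently,
$$Z_2=20N\big[\xi^2+(p_1+p_2-\xi)^2\big]+W(p_1-p_2)_+^2+\Gamma(p,q). \tag{5}$$

*A true sentence.* Here $W=0$. The point $p_1=p_2=\xi_+/2$, $q=0$ is a global saddle point of (5), and $\xi=0$ is optimal at stage 1. So the conic version has saddle-point policies at all stages and states. By Lemma 3, they satisfy $|\pi_t(x)|=O(|x|)$. Going backward in $t$, choose a small $\rho_t\le1$ and then a smaller $X_t$. The restricted policies form a uniform local FBNE along zero.

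*A false sentence.* Here $W<0$. Suppose a uniform local FBNE $\hat\pi$ exists along zero, with functions $\hat V_t$ and $\hat Z_t$. We show by backward induction that $\hat V_t=V_t$ near zero for $t\ge3$.

If this holds at $t+1$, then $\hat Z_t=Z_t$ for small states and for controls in a small box at the origin. By Lemma 3, both $\hat\pi_t(x)$ and $\pi_t(x)$ lie in that box when $x$ is small. Both are saddle points on it, so their values agree.

It follows that $\hat Z_2=Z_2$ near zero. By Lemma 3 again, $\hat\pi_2$ provides a local saddle point of (5) for small $\xi>0$. This contradicts Lemma 2, applied with $a(s)=20N(s-\xi)^2$. ∎

**Corollary 1.** *There is $\gamma>0$ such that neither the problem of Theorem 2 nor its complement is accepted in nondeterministic time $2^{N^\gamma}$ on inputs of length $N$. This holds even for algorithms that need only be correct when the trajectory is a strict global OLNE.*

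*Proof.* Apply Theorem 2 to a sentence or to its negation, and use (F1). ∎

Verifying a local OLNE is in coNP. Hence no polynomial-time transformation, even into a different LQ game, turns the verification of a uniform local FBNE into the verification of a local OLNE.

## V. A Broader Class of Feedback Equilibria

In a uniform local FBNE, the tube determines the value functions. This is why the problem of Section IV is decidable. The definition in [1], [2] instead lets a policy select among local saddle points with different values. We now show that equilibrium at an earlier stage can force this selection to trace an entire computation.

Call a policy *piecewise linear* if it is linear on each of finitely many pieces, defined by weak and strict linear inequalities.

**Theorem 3.** *Consider homogeneous LQ games with $K=3$, $n=5$ and suitable fixed control dimensions, in which zero is a strict global OLNE. No algorithm that always halts distinguishes the following two cases:*

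1. *There is a strict local FBNE along the zero trajectory, with piecewise linear policies.*
2. *There is no local FBNE along the zero trajectory.*

*Proof.* A two-counter machine has finitely many instructions, which increment, decrement or test two nonnegative integer counters. There is a fixed such machine for which no algorithm separates the inputs that lead to its accepting instruction from those that lead to its rejecting instruction. To obtain one, use Minsky's simulation [18] to run a given program on its own code, accepting on output 0 and rejecting on output 1.

Number the instructions $1,\dots,M-1$. A configuration is a point of $\mathbb Z^3$ that lists the instruction and the two counters. Let $z_1,z_2,\dots$ be the run on a given input, and put $z_0=0$.

*Options.* Let $\operatorname{clip}$ be the coordinatewise projection onto $[-1,M]^3$. The displacement $v(\theta)$ from a nonhalting configuration $z$ to its successor depends only on $\theta=\operatorname{clip}z$. Form a finite list of *options* $(\theta_j,v_j,b_j)$, with $\theta_j\in\{-1,\dots,M\}^3$, consisting of:

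- $(0,z_1,+1)$;
- $(\theta,0,-1)$ for every $\theta\ne0$;
- $(\theta,v(\theta),+1)$ for every nonhalting configuration $\theta$;
- $(\theta,(-M,0,0),-1)$ for every accepting configuration $\theta$.

Informally, the last-stage policy assigns a sign to each point of $\mathbb R^3$. Option $j$ is available at $z$ when $\operatorname{clip}z$ is near $\theta_j$, and it asserts that $z+v_j$ has sign $b_j$.

*A selection cost.* For $c\ge0$, define
$$S(c;d)=\sum_jc_j^2+4\sum_{j<l}c_jc_l-2\sum_jd_jc_j .$$
Let $\mathbf e_j$ be the $j$th unit vector and $\mathbf 1$ the all-ones vector. We need three properties.

- **(S1)** If $d_j>0$ and $2d_j>d_l$ for all $l$, then $S(d_j\mathbf e_j+h;d)\ge-d_j^2+|h|^2$ for small feasible $h$.
- **(S2)** If $d\le0$, then $S(c;d)\ge|c|^2$.
- **(S3)** If $0<\tau<1$, every local minimizer of $S(\cdot;\tau\mathbf 1)$ on the unit cube is some $\tau\mathbf e_j$, and has value $-\tau^2$.

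The first two follow by expansion. For (S3), first-order optimality gives $c\neq0$ and $c_j\le\tau$ for all $j$. Two positive coordinates $j,l$ are impossible, because $\mathbf e_j-\mathbf e_l$ is a direction of negative curvature. The single positive coordinate must then equal $\tau$.

*The game.* At stage 1, agent 1 chooses $(\xi,\tau)\in[0,1]^3\times[0,1]$ at cost $C'|(\xi,\tau)|^2$. The next state is $(\xi,\tau,0)$, and its last coordinate is ignored.

At stage 2, agent 1 chooses $e,e'\in[0,1]^3$, a vector $c$ indexed by the options, a scalar $\alpha$, and ten pairs $p^l$. Agent 2 chooses a scalar $\beta$ and ten pairs $q^l$. The next state is
$$(y,\tau,s)=\Big(\xi+\sum_jc_jv_j,\ \tau,\ \alpha-\beta\Big).$$
Put $\kappa=(M+2)(\sum_jc_j-\tau)$. Let $L_1,\dots,L_{10}$ be the linear forms
$$\pm(\alpha-\beta),\qquad\pm\Big(\alpha-\tau-\tfrac12\sum_jb_jc_j\Big)-\kappa,$$
$$\pm\Big[e-e'-\tau\mathbf 1-\sum_jc_j\theta_j\Big]_i-\tfrac34\tau-\kappa\qquad(i=1,2,3).$$
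Let $\Lambda\ge1$ bound the sum of the absolute coefficients of each form, and set $C=20\Lambda^2$. With $P_l=p_1^l+p_2^l$, the stage cost is
$$\begin{aligned}\ell_2={}&|e|^2-2e^\top(\xi+\tau\mathbf 1)+|e'|^2-2e'^\top(\xi-M\tau\mathbf 1)\\&+S(c;\tau\mathbf 1)+2(\alpha-\tau)^2-2(\beta-\tau)^2\\&+\sum_l\Big(C\big[P_l^2-\tfrac18(p_1^l-p_2^l)^2+\Gamma(p^l,q^l)\big]-2L_lP_l\Big).\end{aligned}$$

At stage 3, agent 1 chooses $w\in[0,1]^2$ at cost $S(w;(\tau+s,\tau-s))$. There is no terminal cost. The dimensions do not depend on the input of the machine.

We will twice use the fact that the quadratic form
$$r^2+\sum_{l=1}^{10}\big(\tfrac78CP_l^2-2\Lambda rP_l\big) \tag{6}$$
is positive definite in $(r,P)$. This holds because $10\Lambda^2/(\tfrac78C)=4/7<1$.

*Zero is a strict global OLNE.* If agent 1 plays zero, the cost is $-2\beta^2-C\sum_l(q_1^l+q_2^l)^2$.

If agent 2 plays zero and $(\xi,\tau)=0$, the cost is at least (6) with $r=|(e,e',c,\alpha)|$, plus $(w_1-\alpha)^2+w_2^2$. It therefore dominates a positive multiple of the squared norm of agent 1's controls. A sufficiently large, computable $C'$ absorbs the terms that involve $(\xi,\tau)$. We also take $C'$ so large that $C'|(\xi,\tau)|^2+\Phi(\xi,\tau)>0$ away from zero, where
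$$\Phi(\xi,\tau)=-|(\xi+\tau\mathbf 1)_+|^2-|(\xi-M\tau\mathbf 1)_+|^2-2\tau_+^2 .$$

*A rejecting run gives case 2.* Let the run reject at $z_m$, and suppose a local FBNE exists. Fix $\tau\in(0,1/2)$ so small that, for $0\le k\le m$, the state $(\tau z_k,\tau,0)$ lies in $X_2$ and $\|\tau z_k\|_\infty<1/2$. Consider the local saddle point selected at one of these states.

The pair $(p^l,q^l)$ does not affect the next state. Lemma 2, with $a(P)=P^2-2L_lP/C$, gives $p^l=q^l=0$ and $L_l\le0$ for every $l$. In particular, $s=\alpha-\beta=0$.

By (S3), $V_3(y,\tau,0)=-\tau^2$ wherever it is defined. So $c$ locally minimizes $S(\cdot;\tau\mathbf 1)$, and $c=\tau\mathbf e_j$ for some option $j$. Thus $\kappa=0$. Optimality in $e$ and $e'$ gives
$$e=(\xi+\tau\mathbf 1)_+,\qquad e'=(\xi-M\tau\mathbf 1)_+, \tag{7}$$
so that $e-e'-\tau\mathbf 1=\tau\operatorname{clip}z_k$. Since $\theta_j$ and $z_k$ are integer points, the inequalities $L_l\le0$ now imply
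$$\theta_j=\operatorname{clip}z_k,\qquad\alpha=\beta=\tau(1+b_j/2)\in(0,1).$$

The deviations $\alpha\mapsto\alpha+h$ and $\beta\mapsto\beta-h$ both produce $s=h$. Neither is profitable for small $h$. Hence, at $y=\tau(z_k+v_j)$,
$$\big|V_3(y,\tau,h)-V_3(y,\tau,0)+2b_j\tau h\big|\le2h^2 .$$
It follows that the derivative $\partial_sV_3(\tau(z_k+v_j),\tau,0)$ exists and equals $-2b_j\tau$.

Call $z$ *marked* if $\partial_sV_3(\tau z,\tau,0)=-2\tau$. Only one option has $\theta_j=\operatorname{clip}z_0$, and it shows that $z_1$ is marked. If $z_k$ is marked, the option $(\operatorname{clip}z_k,0,-1)$ cannot be the one selected at $z_k$. For $k<m$, the only other option there shows that $z_{k+1}$ is marked. At the rejecting configuration $z_m$ there is no other option, which is a contradiction.

*An accepting run gives case 1.* Let the run accept at $z_m$. Choose radii $\frac12=\rho_0<\rho_1<\dots<\rho_m<\frac34$, and let $B_k$ be the closed cube of radius $\rho_k$ about $z_k$. Put $\sigma=+1$ on $A=B_1\cup\dots\cup B_m$, and $\sigma=-1$ elsewhere.

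Every $z\in\mathbb R^3$ has an option $j$ such that
$$\|\operatorname{clip}z-\theta_j\|_\infty\le\tfrac34\qquad\text{and}\qquad\sigma=b_j\text{ on a neighborhood of }z+v_j. \tag{8}$$
There are three cases.

- If $z\in B_k$ with $k<m$, use $(\operatorname{clip}z_k,\,z_{k+1}-z_k,\,+1)$. It leads into the interior of $B_{k+1}$.
- If $z\in B_m$, use $(\operatorname{clip}z_m,\,(-M,0,0),\,-1)$. It leads to a point with negative first coordinate, which lies outside the closed set $A$.
- If $z$ lies in no $B_k$, a nearest integer point $z'$ is nonzero. Use $(\operatorname{clip}z',0,-1)$.

At stage 3, suppose first that $\tau>0$ and $|s|<\tau/3$. Select $w=(\tau+s,0)$ if $\sigma(y/\tau)=1$, and $w=(0,\tau-s)$ otherwise. Then
$$V_3(y,\tau,s)=-\big(\tau+\sigma(y/\tau)s\big)^2 .$$
At all other states, select $(d_j)_+\mathbf e_j$ for a largest entry $d_j$ of $(\tau+s,\tau-s)$. There $V_3=-(\tau+|s|)_+^2$. By (S1) and (S2), all these choices are strict local minimizers.

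At stage 2, take $p^l=q^l=0$ and take $e,e'$ from (7).

- If $\tau>0$, let $j$ be the first option that satisfies (8) at $z=\xi/\tau$. Take $c=\tau\mathbf e_j$ and $\alpha=\beta=\tau(1+b_j/2)$. Then every $L_l\le0$, and $V_3=-(\tau+b_js)^2$ on a neighborhood of the next state.
- If $\tau\le0$, take $c=0$ and $\alpha=\beta=0$. Then $\kappa=(M+2)|\tau|$ and $\|e-e'-\tau\mathbf 1\|_\infty\le M|\tau|$, so again every $L_l\le0$. Here $-s^2\le V_3\le0$.

In both cases, let agent 1 make a small feasible change, of norm $r$ in the coordinates $(e,e',c,\alpha)$. The first two lines of $\ell_2$, together with $V_3$, increase by at least $r^2$. This follows from (S1) or (S2) for $c$, and by expansion for $e$, $e'$ and $\alpha$. After the change, each $L_l$ is at most $\Lambda r$. The total increase in $Z_2$ is therefore at least (6), which is positive for every nonzero change.

A small feasible change by agent 2, with increment $h$ in $\beta$, lowers $Z_2$ by at least $2h^2+C\sum_l(q_1^l+q_2^l)^2$. So the selected point is a strict local saddle point.

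Substitution gives $V_2=\Phi$. By the choice of $C'$, zero is a strict minimizer at stage 1. All the policies are piecewise linear, since $A$ is a finite union of cubes. Choose $X_3$, and then $X_2$, so small that the upper bounds are inactive and the stage-2 policy leads into $X_3$. This yields a strict local FBNE along zero.

An algorithm that distinguished the two cases would separate the accepted inputs from the rejected ones, which is impossible. ∎

**Remark 2.** Theorem 3 applies to every class of policies that contains the piecewise linear ones, such as the semialgebraic, Borel or arbitrary policies. The policies constructed in Theorems 2 and 3 satisfy $|\pi_t(x)|=O(|x|)$, so they are continuous at the trajectory. We do not determine the complexity of the problem when continuity is required on a whole neighborhood.

## VI. Conclusion

The agreement of first-order conditions in zero-sum games suggests computing an OLNE and then checking that it is also a local FBNE. For LQ games with control bounds, and with no continuity requirement on the policies, we have determined how hard this check is.

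1. At a strict local OLNE with strict complementarity, no check is needed.
2. Without strict complementarity, the check for a uniform local FBNE is complete for the first-order theory of the reals when the horizon and dimensions are part of the input. Neither answer has short certificates in general.
3. With state-dependent neighborhoods, the check is undecidable, already for three stages and five state variables.

Both lower bounds hold at strict global OLNE. Other sufficient conditions may take the place of strict complementarity, but no efficiently checkable condition can be both necessary and sufficient.
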